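# Sharp Equilibrium Error Bounds for Stochastic Dynamic Games with Smooth Coupled Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open-loop games with linear stochastic dynamics and coupling chance constraints, where the unknown disturbance law is concentrated at scale $\sigma$. The constraint functions are convex, are Lipschitz and smooth in the state, and satisfy a Slater condition. The feasible set need not be convex. Yadollahi, Kebriaei and Soudjani obtain an $\varepsilon$-stochastic generalized Nash equilibrium ($\varepsilon$-SGNE) by adding a fixed margin to the expected constraints, which can cost order $\sigma$. We show that a margin calibrated at the equilibrium gives $\varepsilon=O(\sigma^2)$ for disturbances in a ball of radius $\sigma$. It gives $\varepsilon=O(\sigma^2\log(1/\sigma))$ under Gaussian concentration with regular quantiles, a class containing all log-Sobolev laws. The bounds are dimension-free, and both orders are optimal for their classes because better equilibria may not exist. Under Gaussian concentration alone, the optimal order is $\sigma$. For monotone Lipschitz games in the second class and small $\sigma$, a semi-decentralized sampling algorithm converges almost surely to an $\varepsilon$-SGNE of this order, up to a factor proportional to the number of constraints.

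## I. Introduction

When several agents steer a common uncertain system, safety requirements are naturally written as shared chance constraints. Equilibrium seeking is well understood when the shared constraints are deterministic or are convex expectations [2], [3], and nearly optimal sample bounds are now known for stochastic monotone variational inequalities [4]–[6]. These results need a convex feasible set.

Jointly convex chance constraints define a convex set under log-concave laws [7], but not in general. Scenario methods certify the feasibility of a sampled equilibrium [8], and smoothing methods seek local solutions of single-agent problems [9], [10]. Safe convex approximations, based on conditional value-at-risk (CVaR) [11] or on concentration of measure [12], are tractable but lose an amount proportional to the noise scale.

The closest work is that of Yadollahi, Kebriaei and Soudjani [1]. They tighten the expected constraints by a concentration radius. Their Theorem 1 shows that a variational equilibrium of the tightened game is an $\varepsilon$-SGNE of the original game, and their Theorem 2 concerns an algorithm for the tightened game. Their bound on $\varepsilon$ need not vanish with the noise (Remark 1), and a faster solver does not reduce the error of the approximation.

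This paper determines how small $\varepsilon$ can be when the constraints are smooth in the state. The contributions are:

- We prove that the gradient of the *mean* of a constraint is an approximate subgradient of its *quantile*. Apart from a small shift in the probability level, the error is quadratic in the concentration radius (Lemma 1).
- We deduce that a suitable margin gives $\varepsilon=O(\sigma^2)$ for bounded disturbances, and $\varepsilon=O(\sigma^2\log(1/\sigma))$ for Gaussian concentration with regular quantiles (Theorem 1, Corollary 1). Log-concavity is not assumed.
- For monotone Lipschitz games, we compute a margin from samples, with almost sure and finite-sample guarantees (Theorem 2). The accuracy includes a quantile estimation term and loses a factor proportional to the number of constraints.
- We construct games showing that these orders are optimal and that the regularity condition cannot be dropped (Theorem 3).

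Iterative updating of margins is used in chance-constrained power flow [13], and its fixed-point convergence is studied in [14]. Our algorithm combines that idea with short-step path following [15] and recursive regularization [16], [4]–[6]. The use of distances to sets in Lemma 1 is classical in concentration theory [17].

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\iota_C$ is the convex indicator of a set $C$. The symbol $\tilde O$ hides logarithmic factors.

## II. Modeling Framework and Problem Statement

We use the stochastic generalized dynamic game (SGDG) of [1]. Player $i\in\{1,\dots,N\}$ chooses an open-loop strategy $u^i=(u^i_t)_{t=0}^{T-1}$ in a nonempty compact convex set $\mathcal D^i$. Let $\mathcal D=\prod_i\mathcal D^i$. From a known $s_0$, the state evolves as
$$s_{t+1}=\boldsymbol A_ts_t+\sum_i\boldsymbol B^i_tu^i_t+w_t .$$
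Player $i$ minimizes an expected cost $\mathbb J^i(u)$ subject to
$$\mathbb P\{\hat\xi^j(s)+\tilde\xi^j(u)\le0\}\ge p^j:=1-\gamma^j,\qquad j=1,\dots,m,\tag{1}$$
where $\gamma^j\in(0,1)$. Call this game $\mathcal G_1$, and let $\mathcal U\subseteq\mathcal D$ be its feasible set.

The state profile $s$ is an affine function of $\boldsymbol Bu+w$, where $(\boldsymbol Bu)_t=\sum_i\boldsymbol B^i_tu^i_t$. The function in (1) therefore has the form
$$\xi^j(u,w)=\varphi^j(\boldsymbol Bu+w)+\tilde\xi^j(u).\tag{2}$$

**Assumption 1.** Each $\mathbb J^i$ is convex and differentiable in $u^i$, and $\mathbb F=(\nabla_{u^i}\mathbb J^i)_{i=1}^N$ is continuous. Each $\varphi^j$ and $\tilde\xi^j$ is convex and differentiable.

Convexity of $\tilde\xi^j$ is meant jointly in $u$. It is stated playerwise in [1], but joint convexity is what makes the tightened feasible set convex.

**Definition 1.** A profile $u\in\mathcal U$ is an $\varepsilon$-SGNE of $\mathcal G_1$ if $\mathbb J^i(u)\le\mathbb J^i(v^i,u^{-i})+\varepsilon$ for all $i$ and all $v^i$ with $(v^i,u^{-i})\in\mathcal U$.

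By convexity of the costs, $u\in\mathcal U$ is an $\varepsilon$-SGNE whenever
$$\operatorname{gap}(u):=\sup_{v\in\mathcal U}\langle\mathbb F(u),u-v\rangle\le\varepsilon .$$

## III. Calibrated Convex Approximation of the SGDG

**Assumption 2 (Concentration of measure).** There is a nonincreasing $h:[0,\infty)\to[0,1]$, tending to zero, such that every 1-Lipschitz $f$ is integrable and satisfies $\mathbb P\{|f(w)-\mathbb Ef(w)|>\theta\}\le h(\theta)$. Each $\varphi^j$ is $\ell$-Lipschitz.

Put $h^{-1}(\eta)=\inf\{\theta:h(\theta)\le\eta\}$ and $g^j(u)=\mathbb E\xi^j(u,w)$. The function $g^j$ is convex and $C^1$, with $\nabla g^j=\mathbb E\nabla_u\xi^j$.

For a margin $\beta\in\mathbb R^m$, let $\mathcal G_2(\beta)$ be the game in which (1) is replaced by $g(u)+\beta\le0$. A variational SGNE (v-SGNE) of this game is a solution of the variational inequality for $\mathbb F$ on its feasible set. The choice in [1] is $\beta^j\ge\ell h^{-1}(\gamma^j)$, and we keep the Slater condition used there.

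**Assumption 3.** There are $\bar u\in\mathcal D$ and $\varsigma>0$ with $g^j(\bar u)+\ell h^{-1}(\gamma^j)\le-\varsigma$ for all $j$.

Fix $\Lambda\ge1$ such that $\langle\mathbb F(u),\bar u-u\rangle\le\Lambda\varsigma$ on $\mathcal D$. Define the quantiles and the exact margin by
$$q^j(u;p)=\min\{t:\mathbb P\{\xi^j(u,w)\le t\}\ge p\},\qquad q^j(u)=q^j(u;p^j),\qquad b^j=q^j-g^j .$$
Then $\mathcal U=\{u\in\mathcal D:q(u)\le0\}$. Since $\xi^j(\cdot,w)$ is Lipschitz on $\mathcal D$ uniformly in $w$, both $q^j$ and $g^j$ are Lipschitz with the same constant.

Let $\eta_0=\frac12\min_j\min\{p^j,\gamma^j\}$. Assumption 2 gives $-\ell h^{-1}(\eta_0)\le b^j\le\ell h^{-1}(\gamma^j)$. With convexity and Assumption 3, this yields
$$\langle\nabla g^j(u),\bar u-u\rangle\le g^j(\bar u)+b^j(u)-q^j(u)\le-\varsigma-q^j(u).\tag{3}$$

Our bounds are expressed through
$$\kappa^j=\sup_{u,v\in\mathcal D}\big\{q^j(u)+\langle\nabla g^j(u),v-u\rangle-q^j(v)\big\},\qquad\kappa=\max_j\kappa^j.\tag{4}$$
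By convexity of $g^j$, the expression in braces is at most $b^j(u)-b^j(v)$. Hence
$$0\le\kappa\le2\ell h^{-1}(\eta_0).\tag{5}$$

### A. Approximate subgradients of the quantile

The following condition, which is additional to those of [1], lets us improve (5).

**Assumption 4.** Each $\nabla\varphi^j$ is $L$-Lipschitz.

For $0<\eta\le\eta_0$, define
$$\rho(\eta)^2=\sup_{\mathbb P\{w\in A\}\ge\eta}\mathbb E\operatorname{dist}(w,A)^2,\qquad \omega(\eta)=\max_j\sup_{u\in\mathcal D}\big[q^j(u;p^j+\eta)-q^j(u;p^j-\eta)\big].$$

**Lemma 1.** Let Assumptions 1, 2 and 4 hold. For $u,v\in\mathcal D$, $0<\eta\le\eta_0$ and $\eta<p<1$,
$$q^j(u;p-\eta)+\langle\nabla g^j(u),v-u\rangle\le q^j(v;p)+\tfrac L2\rho(\eta)^2.\tag{6}$$
Moreover,
$$\kappa\le\omega(\eta)+\tfrac L2\rho(\eta)^2,\qquad \rho(\eta)^2\le h^{-1}(\eta/2)^2+\int_0^\infty2\theta h(\theta)\,d\theta.\tag{7}$$

*Proof.* Drop the index $j$. For any $w,w'$, put $x'=\boldsymbol Bu+w'$. Convexity and smoothness give
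$$\varphi(\boldsymbol Bv+w)\ge\varphi(x')+\langle\nabla\varphi(x'),\boldsymbol B(v-u)+w-w'\rangle,$$
$$\varphi(\boldsymbol Bu+w)\le\varphi(x')+\langle\nabla\varphi(x'),w-w'\rangle+\tfrac L2\|w-w'\|^2 .$$
Subtracting cancels the term that is linear in $w-w'$. Adding the gradient inequality for $\tilde\xi$, we get
$$\xi(v,w)-\xi(u,w)\ge\langle\nabla_u\xi(u,w'),v-u\rangle-\tfrac L2\|w-w'\|^2 .$$

The set
$$A=\{w:\xi(v,w)\le q(v;p)\}\cap\{w:\xi(u,w)\ge q(u;p-\eta)\}$$
has probability at least $p+(1-p+\eta)-1=\eta$. Optimizing the previous inequality over $w\in A$ shows that, for every $w'$,
$$q(v;p)-q(u;p-\eta)\ge\langle\nabla_u\xi(u,w'),v-u\rangle-\tfrac L2\operatorname{dist}(w',A)^2 .$$
Integrating over $w'$ proves (6). Taking $p=p^j$ gives the first bound in (7).

For the second bound, let $A$ be any set of probability at least $\eta$. The function $f=\operatorname{dist}(\cdot,A)$ is 1-Lipschitz and vanishes on $A$. If $\mathbb Ef>h^{-1}(\eta/2)$, Assumption 2 would give $\mathbb P\{w\in A\}\le\eta/2$. Hence $\mathbb Ef\le h^{-1}(\eta/2)$. Integrating the tail bound gives $\operatorname{Var}f\le\int_0^\infty2\theta h(\theta)\,d\theta$. ∎

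A Taylor expansion in $w$ would have an error of order $\mathbb E\|w-\mathbb Ew\|^2$, which grows with the horizon and the state dimension. The bound on $\rho$ in (7) depends only on $h$.

### B. SGNE of $\mathcal G_2(\beta)$ as an $\varepsilon$-SGNE of $\mathcal G_1$

**Theorem 1.** Let Assumptions 1–3 hold. There are a margin $\beta_\star$ and a v-SGNE $u_\star$ of $\mathcal G_2(\beta_\star)$, with multiplier $\lambda_\star$, such that:

1. $\beta_\star=b(u_\star)$, $u_\star\in\mathcal U$ and $\|\lambda_\star\|_1\le\Lambda$.
2. $u_\star$ is an $\varepsilon$-SGNE of $\mathcal G_1$ with $\varepsilon=\sum_j\lambda_\star^j\kappa^j\le\Lambda\kappa$.
3. If Assumption 4 also holds and $0<\eta\le\eta_0$, then a unilateral deviation whose violation probabilities are at most $\gamma^j-\eta$ gains at most $\Lambda L\rho(\eta)^2/2$.

*Proof.* The map
$$(u,\lambda)\mapsto\Big(\mathbb F(u)+\sum_j\lambda^j\nabla g^j(u),\,-q(u)\Big)$$
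is continuous. Its variational inequality on the compact convex set $\mathcal D\times[0,2\Lambda]^m$ therefore has a solution $(u_\star,\lambda_\star)$ [18, Corollary 2.2.5]. The primal part reads
$$\langle\mathbb F(u_\star),u_\star-v\rangle\le\sum_j\lambda_\star^j\langle\nabla g^j(u_\star),v-u_\star\rangle\qquad(v\in\mathcal D).\tag{8}$$

Testing the dual part at $\lambda=0$ gives $\lambda_\star^\top q(u_\star)\ge0$. Then (3), together with (8) at $v=\bar u$, gives $\|\lambda_\star\|_1\le\Lambda$. The upper bounds $2\Lambda$ are thus inactive, so $q(u_\star)\le0$ and $\lambda_\star^\top q(u_\star)=0$. With $\beta_\star=b(u_\star)$, these relations and (8) are the KKT conditions of $\mathcal G_2(\beta_\star)$. This proves item 1.

For $v\in\mathcal U$, (4) bounds the right side of (8) by
$$\sum_j\lambda_\star^j\big(\kappa^j+q^j(v)-q^j(u_\star)\big)\le\sum_j\lambda_\star^j\kappa^j,$$
which proves item 2. A deviation $v$ as in item 3 satisfies $q^j(v;p^j+\eta)\le0$. The same argument then applies, with (6) at $p=p^j+\eta$ in place of (4). ∎

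We apply the theorem to three classes of disturbances with scale $\sigma$.

- **Class A (bounded).** The law is supported in a Euclidean ball of radius $\sigma$.
- **Class B (Gaussian concentration with regular quantiles).** Assumption 2 holds with $h(\theta)=\min\{1,2e^{-\theta^2/(2\sigma^2)}\}$, and $\omega(\eta)\le c\sigma\sqrt\eta$ for a constant $c$ and all $\eta\le\eta_0$.
- **Class C (Gaussian concentration only).** The same $h$ applies, with no condition on $\omega$.

**Corollary 1.** Under Assumptions 1–4, $\mathcal G_1$ has a $\Lambda\kappa$-SGNE, where
$$\begin{aligned}
\kappa&\le2L\sigma^2&&\text{in Class A},\\
\kappa+\omega(\sigma^2)&\le\sigma^2\big(2c+2L+L\log(4/\sigma^2)\big)&&\text{in Class B, if }\sigma^2\le\eta_0,\\
\kappa&\le2\ell\sigma\sqrt{2\log(2/\eta_0)}&&\text{in Class C}.
\end{aligned}$$

*Proof.* In Class A we have $\rho\le2\sigma$. Let $\eta\downarrow0$ in (6), using left continuity of quantiles in the level. In Class B, (7) gives $\rho(\eta)^2\le\sigma^2(2\log(4/\eta)+4)$, and we take $\eta=\sigma^2$. The last bound is (5). ∎

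**Proposition 1.** Let Assumption 1 hold, and let each $\varphi^j$ be $\ell$-Lipschitz. Suppose that $w$ satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2\sigma^2\mathbb E\|\nabla f\|^2$ for all $C^1$ functions $f$. Then the game is in Class B with $c=\max_j\ell\sqrt{8/(p^j\gamma^j)}$.

*Proof.* See Appendix. ∎

This covers multimodal laws. For example, let the $w_t$ be independent and identically distributed, with a Gaussian density multiplied by a factor bounded above and away from zero. The inequality then holds with $\sigma$ independent of $T$ [17].

**Remark 1.** Let one player minimize $-u$ on $[-1,1]$ subject to $\mathbb P\{u+w\le0\}\ge1-\gamma$, where $w\sim\mathcal N(0,\sigma^2)$ and $\sigma$ is small. Write $z_p$ for the standard normal quantile.

- Every valid $h$ has $h^{-1}(\gamma)\ge\sigma z_{1-\gamma/2}$, so the equilibrium of [1] loses at least $\sigma(z_{1-\gamma/2}-z_{1-\gamma})$.
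- The bound of [1, Theorem 1], with the smallest margin allowed there, is at least $1-\gamma-o(1)$ as the margin and $\sigma$ tend to zero. This follows by considering the deviation $u=-1$.
- The CVaR approximation also loses a positive multiple of $\sigma$.

In this affine example $\kappa=0$. Corollary 1 shows that in Classes A and B the first-order loss can also be removed for nonlinear constraints, where the correct margin depends on $u$.

## IV. SGNE Seeking Algorithm for $\mathcal G_1$

The map used to prove Theorem 1 need not be monotone, even when $\mathbb F$ is. We therefore solve a short sequence of monotone problems. Each has a frozen margin and a logarithmic barrier on the multipliers, and the margin is re-estimated between them.

**Assumption 5.** The map $\mathbb F$ is monotone, and the players can evaluate $F(u,w)$ with $\mathbb EF(u,w)=\mathbb F(u)$. A constant $M\ge1$ bounds the Lipschitz constant of $\mathbb F$ and the diameter of $\mathcal D$. For all $u\in\mathcal D$, $j$ and $w$, it also bounds
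$$(\mathbb E\|F(u,w)\|^2)^{1/2},\quad\|\nabla_u\xi^j(u,w)\|,\quad(\operatorname{Var}\xi^j(u,w))^{1/2},\quad|b^j(u)| .$$

Given a target $\varepsilon\le1$, a point $u_\circ\in\mathcal D$ and an integer $S\ge1$, set
$$\mu=\frac{\varepsilon}{3m},\qquad\mu_0=32m\Lambda M,\qquad\mu_{k+1}=\max\Big\{\mu,\Big(1-\frac1{16\sqrt m}\Big)\mu_k\Big\},$$
$$\bar k=\lceil16\sqrt m\log(\mu_0/\mu)\rceil,\qquad K=4^S .$$
Note that $\mu_{\bar k}=\mu$.

**Algorithm 1 (Semi-decentralized margin calibration).** All samples are independent.

*Initialization:* $\beta_0=0$.

*Round $k=0,\dots,\bar k$:* Set $a=(u_\circ,\Lambda\mathbf 1)$ and run stages $s=0,\dots,S$. Each stage starts at $z_1=a$. For $l=1,\dots,K$, write $z_l=(u_l,\lambda_l)$, put
$$\alpha=2^{S-s}/l,\qquad(\tilde u,\tilde\lambda)=(1-1/l)z_l+a/l,$$
and perform two updates.

1. *Coordinator:* draw $w$, compute $d^j=\tilde\lambda^j+\alpha(\xi^j(u_l,w)+\beta_k^j)$, and set
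$$\lambda^j_{l+1}=\min\Big\{2\Lambda,\tfrac12\Big(d^j+\sqrt{(d^j)^2+4\alpha\mu_k}\Big)\Big\}.$$
2. *Player $i$:* draw $w$ and set
$$u^i_{l+1}=\operatorname{proj}_{\mathcal D^i}\Big[\tilde u^i-\alpha\Big(F^i(u_l,w)+\frac{\mu}{M^2}(u^i_l-u^i_\circ)+\sum_j\lambda^j_l\nabla_{u^i}\xi^j(u_l,w)\Big)\Big].$$

At the end of each stage, replace $a$ by $(a+z_{K+1})/2$.

*Calibration at the end of round $k$:* Let $\hat u_k$ be the point $u_{K+1}$ of stage $S$. The coordinator draws $K$ values of $\xi^j(\hat u_k,w)$. It sets $\beta^j_{k+1}$ to the $\lceil Kp^j\rceil$-th smallest value minus the sample mean.

*Output:* $u^{[S]}=\hat u_{\bar k}$.

Each agent draws at most $(\bar k+1)(S+2)K$ samples.

### A. Convergence analysis of Algorithm 1

On $\mathcal Z=\mathcal D\times[0,2\Lambda]^m$, define
$$\mathcal A_\beta(u,\lambda)=\Big(\mathbb F(u)+\frac\mu{M^2}(u-u_\circ)+\sum_j\lambda^j\nabla g^j(u),\;-g(u)-\beta\Big),$$
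$$\mathcal B_k=\partial\Big(\iota_{\mathcal Z}-\mu_k\sum_j\log\lambda^j\Big).$$
The operator $\mathcal A_\beta$ is continuous and monotone, and $\mathcal A_\beta+\mathcal B_k$ is strongly monotone. Put $V=9m\Lambda M^2$ and $\chi=\mu/(600\Lambda M^2)$.

**Lemma 2.** Let Assumptions 1–3 and 5 hold. In each round $k$ there are a random point $(v_k,\nu_k)$ and a residual $r_k\in(\mathcal A_{\beta_k}+\mathcal B_k)(v_k,\nu_k)$ such that
$$\mathbb E\big(\|r_k\|+\|\hat u_k-v_k\|\big)^2\le(S+2)^2V^2/K .$$

*Proof.* See Appendix. ∎

**Theorem 2.** Let Assumptions 1–3 and 5 hold. Suppose that, for some $\eta\in(0,\eta_0]$,
$$300\,m\Lambda\big(\kappa+\omega(\eta)\big)\le\varepsilon\le\min\{1,\Lambda\varsigma\}.\tag{9}$$

1. The output $u^{[S]}$ is an $\varepsilon$-SGNE of $\mathcal G_1$, except with probability at most
$$(\bar k+1)\Big[\frac{(S+2)^2V^2+mM^2}{K\chi^2}+2me^{-2K\eta^2}\Big].\tag{10}$$
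Thus, at fixed confidence, $\operatorname{poly}(m,\Lambda,M)\,\tilde O(\varepsilon^{-2}+\eta^{-2})$ samples per agent suffice.
2. If the algorithm is run for $S=1,2,\dots$, then almost surely $u^{[S]}$ is an $\varepsilon$-SGNE for all large $S$. If also $\omega(0+)=0$, then $u^{[S]}$ converges almost surely to a deterministic $\varepsilon$-SGNE of $\mathcal G_1$.

*Proof.* By Hoeffding's inequality, each empirical quantile lies in $[q^j(\hat u_k;p^j-\eta),\,q^j(\hat u_k;p^j+\eta)]$, except with probability $2e^{-2K\eta^2}$. Combine this with Lemma 2 and Chebyshev's inequality. Outside an event of probability at most (10), we have for all $k$ and $j$
$$\|r_k\|+\|\hat u_k-v_k\|\le\chi,\qquad|\beta^j_{k+1}-b^j(\hat u_k)|\le\omega(\eta)+\chi.\tag{11}$$
Steps 1–3 below assume (11).

Let $\tilde\beta_k$ be $\beta_k$ plus the dual component of $r_k$. The dual part of the inclusion in Lemma 2 says that $0<\nu_k^j\le2\Lambda$ and
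$$g^j(v_k)+\tilde\beta^j_k+\mu_k/\nu^j_k=n^j_k,\qquad n^j_k\ge0,\qquad n^j_k(2\Lambda-\nu^j_k)=0.\tag{12}$$
The primal part gives, for $y\in\mathcal D$,
$$\langle\mathbb F(v_k),v_k-y\rangle\le1.01\mu+\sum_j\nu^j_k\langle\nabla g^j(v_k),y-v_k\rangle.\tag{13}$$
Since $b^j$ is $2M$-Lipschitz, (9) and (11) imply
$$|\tilde\beta^j_{k+1}-b^j(v_k)|\le\delta:=\omega(\eta)+4M\chi,\qquad\kappa+\delta\le\frac{\mu}{60\Lambda}.\tag{14}$$

Define the scaled margin error
$$x^j_k=\nu^j_k\big(b^j(v_k)-\tilde\beta^j_k\big)/\mu_k .$$
We prove by induction that $\|x_k\|\le1/8$. Initially, $\|x_0\|\le4\sqrt m\Lambda M/\mu_0\le1/8$.

*Step 1: the multipliers.* Suppose $\|x_k\|\le1/8$. By (12),
$$\nu^j_kq^j(v_k)=\nu^j_kn^j_k-\mu_k(1-x^j_k)\ge-\tfrac98\mu_k.\tag{15}$$
Taking $y=\bar u$ in (13) and using (3) gives $\varsigma\|\nu_k\|_1<\Lambda\varsigma+3m\mu_k$. Since $\mu_k\ge\mu$ and $3m\mu\le\Lambda\varsigma$,
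$$\frac{\|\nu_k\|_1}{\mu_k}<\frac{2\Lambda}\mu,\qquad\frac{\|\nu_k\|_1(\kappa+\delta)}{\mu_k}\le\frac1{30}.\tag{16}$$

*Step 2: the induction step.* Omit the index $k$ on $v,\nu,n,x,\tilde\beta$, and use primes for round $k+1$. In particular $\mu'=\mu_{k+1}$. Put
$$D^j(y,v)=g^j(y)-g^j(v)-\langle\nabla g^j(v),y-v\rangle\ge0,\qquad\Delta^j=D^j(v',v)+D^j(v,v').$$
By (4), $b^j(v)-b^j(v')\le D^j(v',v)+\kappa$, and likewise with $v$ and $v'$ exchanged. Hence
$$|b^j(v')-b^j(v)|\le\Delta^j+\kappa.\tag{17}$$

Subtract the two primal inclusions and pair the result with $v-v'$. Monotonicity gives
$$\sum_j\langle\nu^j\nabla g^j(v)-\nu'^j\nabla g^j(v'),v-v'\rangle\le2\chi M\le\mu/300 .$$
The $j$-th summand equals
$$\nu^jD^j(v',v)+\nu'^jD^j(v,v')+(\nu^j-\nu'^j)\big(g^j(v)-g^j(v')\big).$$
Substitute (12) for both values of $g^j$, and use $(\nu^j-\nu'^j)(n^j-n'^j)\ge0$. With $\tau^j=\nu'^j/\nu^j$, we obtain
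$$\sum_j\frac{\min\{\nu^j,\nu'^j\}\Delta^j}{\mu'}+\sum_j\frac{(1-\tau^j)^2}{\tau^j}\le\sum_j(\tau^j-1)\psi^j+\frac1{300},\tag{18}$$
where
$$\psi^j=\big[\mu'-\mu_k+\mu_kx^j+\nu^j(\tilde\beta'^j-b^j(v))\big]/\mu' .$$
By (14), (16) and the choice of $\mu_{k+1}$,
$$\|\psi\|\le\tfrac{16}{15}\big(\tfrac1{16}+\tfrac18+\tfrac1{30}\big)<\tfrac14 .$$

Let $\zeta=\|\tau-\mathbf 1\|$. Then (18) gives $\zeta^2/(1+\zeta)\le\zeta/4+1/300$, which forces $\zeta<1/2$. Thus $\tau^j<3/2$, and so $\nu'^j\le\frac32\min\{\nu^j,\nu'^j\}$. Using (18) again,
$$\sum_j\frac{\nu'^j\Delta^j}{\mu'}\le\frac32\Big(\frac\zeta4-\frac{2\zeta^2}3+\frac1{300}\Big)\le\frac32\Big(\frac3{128}+\frac1{300}\Big)<\frac1{20}.$$
Finally, (14), (16) and (17) give
$$\|x'\|\le\sum_j\frac{\nu'^j(\Delta^j+\kappa+\delta)}{\mu'}\le\frac1{20}+\frac32\cdot\frac{16}{15}\cdot\frac1{30}<\frac18 .$$

*Step 3: the last round.* For $k=\bar k$, (16) gives $\|\nu_k\|_1<2\Lambda$, so $n_k=0$. By the equality in (15), $q^j(v_k)\le-7\mu/(16\Lambda)$. Hence $q^j(\hat u_k)\le q^j(v_k)+M\chi<0$, and the output is feasible.

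For $y\in\mathcal U$, (4), (13) and (15) give
$$\langle\mathbb F(v_k),v_k-y\rangle\le1.01\mu+2\Lambda\kappa+\tfrac98m\mu,$$
where $2\Lambda\kappa\le\mu/50$. Replacing $v_k$ by $\hat u_k$ adds at most $2M^2\chi\le\mu/300$. Thus $\operatorname{gap}(u^{[S]})\le3m\mu=\varepsilon$, which proves item 1.

*Step 4: almost sure convergence.* The bound (10) is summable in $S$, so the Borel–Cantelli lemma gives the first claim of item 2.

The probability estimate for (11) is valid for any fixed $\chi>0$ and $\eta\in(0,\eta_0]$. If $\omega(0+)=0$, it follows that $r_k$, $\hat u_k-v_k$ and $\beta_{k+1}-b(\hat u_k)$ tend to zero almost surely as $S\to\infty$, for every $k\le\bar k$.

Define an exact recursion by $\beta^*_0=0$ and $\beta^*_{k+1}=b(v^*_k)$, where $(v^*_k,\nu^*_k)$ is the zero of $\mathcal A_{\beta^*_k}+\mathcal B_k$. This zero exists by Brouwer's theorem applied to $(\mathrm{Id}+\mathcal B_k)^{-1}(\mathrm{Id}-\mathcal A_{\beta_k^*})$ on $\mathcal Z$. Strong monotonicity gives uniqueness and the bound
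$$\|v_k-v^*_k\|\le C\big(\|r_k\|+\|\beta_k-\beta^*_k\|\big),$$
with $C$ independent of $S$. Induction on $k$ yields $u^{[S]}\to v^*_{\bar k}$. Since $\mathcal U$ is closed and the gap is continuous, the limit is an $\varepsilon$-SGNE. ∎

**Remark 2.** Under Assumptions 1–5 in Class B, take $\eta=\sigma^2$ and
$$\varepsilon=300m\Lambda\sigma^2\big(2c+2L+L\log(4/\sigma^2)\big).$$
For small $\sigma$, Corollary 1 verifies (9). Algorithm 1 then converges almost surely to an $\varepsilon$-SGNE and, for fixed problem constants and confidence, needs $\tilde O(\varepsilon^{-2})$ samples. In Class A, existence requires no condition on $\omega$, but the algorithmic guarantee does. Unlike the method of [1], ours has nested loops and uses the bounds $M$ and $\Lambda$.

## V. Tightness Examples

The following games show that no method can improve the orders in Corollary 1.

**Theorem 3.** Fix $\gamma\in(0,1/2)$. For each class and all sufficiently small $\sigma$, there is a game with $N=m=2$, $T=1$ and $\gamma^1=\gamma^2=\gamma$ that has no $\varepsilon$-SGNE whenever
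$$\varepsilon<\tfrac3{32}\sigma^2\ \ \text{(Class A)},\qquad\varepsilon<\tfrac3{512}\sigma^2\log\tfrac4\sigma\ \ \text{(Class B)},\qquad\varepsilon<\tfrac3{16}\sigma\ \ \text{(Class C)}.$$
These games satisfy Assumptions 1–5 with $L=1$ and absolute constants $\ell,\varsigma,\Lambda,M$. In Class B one can take $c=1$.

*Proof.* Let $u^i=(y_i,z_i)\in[-1,1]^2$, $w=(X,X,W)$ and $s_1=(y_1,y_2,0)+w$. Let $H(x)=x^2/2$ on $[-2,2]$, extended affinely to a $C^1$ function. Set
$$\xi^i=H(y_i+X)+W-z_i,\qquad\mathbb J^1=z_1+2y_1y_2,\qquad\mathbb J^2=z_2-2y_1y_2 .$$
The pseudo-gradient is a constant plus a skew-symmetric linear map, so it is monotone.

Let $p=1-\gamma$, $R\in(0,1]$ and $a=R^2/2$. The pair $(X,W)$ equals $(R,0)$ and $(-R,0)$ with probability $\pi$ each, and otherwise $X=0$. We will choose $\Phi(t)=\mathbb P\{X=0,W\le t\}$ so that
$$\Phi(t)<p-\pi\ \ (t<0),\qquad\Phi(0)=p-\pi,\qquad\Phi(t)<p\ \ (t<a).\tag{19}$$

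For $|y|\le1$, the distribution function of $H(y+X)+W-y^2/2$ is
$$\Phi(t)+\pi\mathbf 1\{t\ge a-R|y|\}+\pi\mathbf 1\{t\ge a+R|y|\}.$$
By (19), its $p$-quantile is $\max\{0,a-R|y|\}$. Constraint $i$ is therefore equivalent to
$$z_i\ge y_i^2/2+\max\{0,a-R|y_i|\}.$$

In particular, every feasible profile has $z_i+R|y_i|\ge a$. Each player can feasibly deviate to $(\pm R/2,R^2/8)$. With the better sign, player $i$ then pays $R^2/8-R|y_{3-i}|$. The two gains sum to
$$z_1+z_2+R|y_1|+R|y_2|-R^2/4\ge3R^2/4 .$$
Hence there is no $\varepsilon$-SGNE with $\varepsilon<3R^2/8$.

It remains to choose the laws. Put $\sigma_0=\sigma/4$.

- *Class A.* Take $R=\sigma/2$, $\pi=\gamma$ and $W=0$. Assumption 2 holds with $h(\theta)=\mathbf 1\{\theta<2\sigma\}$.
- *Class B.* Take $R^2=\frac14\sigma_0^2\log(1/\sigma_0)$ and $\pi=a/\sigma_0$. Let $\Phi$ have density $1/\sigma_0$ on $[-(p-\pi)\sigma_0,(\gamma-\pi)\sigma_0]$. For small $\sigma$ and $\eta\le\eta_0$, the $(p\pm\eta)$-quantiles of the distribution function above lie in this interval. The mass strictly between them is at most $2\eta$, so $\omega(\eta)\le2\sigma_0\eta\le\sigma\sqrt\eta$.
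- *Class C.* Take $R^2=2\sigma_0$ and $\pi=e^{-4/\sigma_0}$. Let $\Phi$ have mass $p-\pi$ at $0$ and mass $\gamma-\pi$ at $a$.

Each law satisfies (19) for small $\sigma$, and $3R^2/8$ equals the stated threshold.

In the last two cases,
$$\mathbb Ee^{\|w\|^2/\sigma_0^2}\le e+2\pi e^{2R^2/\sigma_0^2}\le5,$$
so $\mathbb E\|w\|\le2\sigma_0$. A 1-Lipschitz $f$ then satisfies $|f(w)-\mathbb Ef|\le\|w\|+2\sigma_0$. For $\theta\ge\sigma$, its tail probability is at most $5e^{-\theta^2/(4\sigma_0^2)}\le2e^{-\theta^2/(2\sigma^2)}$. For $\theta<\sigma$, the required bound is trivial. This verifies Gaussian concentration.

Finally, $\ell=\sqrt5$, and $\bar u^i=(0,1)$ verifies Assumption 3 with $\varsigma=1/2$ for small $\sigma$. All quantities defining $\Lambda$ and $M$ are bounded by absolute constants. ∎

## VI. Conclusion

For convex constraints that are Lipschitz and smooth in the state, and under a Slater condition, we determined the best worst-case equilibrium accuracy in three disturbance classes. It has order $\sigma^2$ for bounded disturbances, $\sigma^2\log(1/\sigma)$ for Gaussian concentration with regular quantiles, and $\sigma$ for Gaussian concentration alone. Expected constraints with a calibrated margin attain each order. We do not know whether the factor $m$ in the algorithmic guarantee can be removed, or whether the logarithm is necessary for log-Sobolev laws.

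## Appendix

### Proof of Lemma 2

The argument is the recursive regularization of [16], [4]–[6], adapted to our operator. Condition on $\beta_k$, and write $\mathcal A=\mathcal A_{\beta_k}$ and $\mathcal B=\mathcal B_k$.

In stage $s$, let $a_s$ be the anchor and put $\vartheta_s=2^{s-S}$. Let $y_s$ be the solution of
$$\varrho_s:=\vartheta_s(a_s-y_s)\in(\mathcal A+\mathcal B)(y_s).$$
It exists by Brouwer's theorem and is unique by monotonicity. With $\alpha=1/(\vartheta_sl)$ and $J=(\mathrm{Id}+\alpha\mathcal B)^{-1}$, we have
$$z_{l+1}=J\big((1-\tfrac1l)z_l+\tfrac1la_s-\alpha\widehat{\mathcal A}(z_l)\big),\qquad y_s=J\big((1-\tfrac1l)y_s+\tfrac1la_s-\alpha\mathcal A(y_s)\big),$$
where $\widehat{\mathcal A}$ is an unbiased sample of $\mathcal A$.

The margin cancels in $\widehat{\mathcal A}(z_l)-\mathcal A(y_s)$. By Assumption 5, the root mean square of this difference is at most
$$2M+1+4m\Lambda M+2mM^2\le V .$$
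Nonexpansiveness of $J$ and monotonicity of $\mathcal A$ now give
$$l^2\,\mathbb E\|z_{l+1}-y_s\|^2\le(l-1)^2\,\mathbb E\|z_l-y_s\|^2+V^2/\vartheta_s^2 .$$
Summing over $l$, the error $e_s=z_{K+1}-y_s$ satisfies $\vartheta_s^2\,\mathbb E\|e_s\|^2\le V^2/K$.

The anchor update gives
$$\varrho_{s+1}-\varrho_s+\vartheta_{s+1}(y_{s+1}-y_s)=\vartheta_se_s .$$
Since $\langle\varrho_{s+1}-\varrho_s,y_{s+1}-y_s\rangle\ge0$, it follows that $\|\varrho_{s+1}-\varrho_s\|\le\vartheta_s\|e_s\|$. Also $\|\varrho_0\|\le2^{-S}\operatorname{diam}\mathcal Z\le V/\sqrt K$ and $\vartheta_S=1$. Therefore
$$\|\varrho_S\|+\|e_S\|\le V/\sqrt K+\sum_{s=0}^S\vartheta_s\|e_s\| .$$
Minkowski's inequality proves the lemma, with $(v_k,\nu_k)=y_S$ and $r_k=\varrho_S$. ∎

### Proof of Proposition 1

The log-Sobolev inequality implies both the stated Gaussian concentration and the Poincaré inequality $\operatorname{Var}f\le\sigma^2\mathbb E\|\nabla f\|^2$ [17, Chapter 5].

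Fix $j$, $u$ and $\eta\le\eta_0$, and put $t_\pm=q^j(u;p^j\pm\eta)$. We may assume $t_-<t_+$. Then
$$\mathbb P\{\xi^j\le t_-\}\ge p^j/2,\qquad\mathbb P\{\xi^j\ge t_+\}\ge\gamma^j/2,\qquad\mathbb P\{t_-<\xi^j<t_+\}\le2\eta .$$
Apply the Poincaré inequality to $f=\phi(\xi^j(u,\cdot))$, where $\phi$ is smooth and $0\le\phi'\le\mathbf 1_{(t_-,t_+)}$. This gives
$$\tfrac14p^j\gamma^j\big(\phi(t_+)-\phi(t_-)\big)^2\le\operatorname{Var}f\le2\eta\sigma^2\ell^2 .$$
Letting $\phi'$ increase to the indicator yields $t_+-t_-\le\ell\sigma\sqrt{8\eta/(p^j\gamma^j)}$. ∎

## References

[1] S. S. Yadollahi, H. Kebriaei, and S. Soudjani, "Stochastic generalized dynamic games with coupled chance constraints," arXiv:2501.02279, 2025.

[2] B. Franci and S. Grammatico, "Stochastic generalized Nash equilibrium-seeking in merely monotone games," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] D. Boob, Q. Deng, and M. Khalafi, "First-order methods for stochastic variational inequality problems with function constraints," arXiv:2304.04778, 2023.

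[4] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[5] A. Alacaoglu, "How to make the gradient mapping small for constrained stochastic min-max problems and beyond," arXiv:2609.08380, 2026.

[6] Y. Ji, G. Lan, and J. Zhu, "Computation of strong solutions to stochastic variational inequalities," arXiv:2609.04188, 2026.

[7] A. Prékopa, *Stochastic Programming*. Kluwer, 1995.

[8] D. Paccagnan and M. C. Campi, "The scenario approach meets uncertain variational inequalities and game theory," arXiv:1903.06762, 2019.

[9] L. Andrieu, G. Cohen, and F. J. Vázquez-Abad, "Stochastic programming with probability constraints," arXiv:0708.0281, 2007.

[10] A. Peña-Ordieres, J. R. Luedtke, and A. Wächter, "Solving chance-constrained problems via a smooth sample-based nonlinear approximation," *SIAM J. Optim.*, vol. 30, 2020.

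[11] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, 2006.

[12] S. Soudjani and R. Majumdar, "Concentration of measure for chance-constrained optimization," *IFAC-PapersOnLine*, vol. 51, 2018.

[13] L. Roald and G. Andersson, "Chance-constrained AC optimal power flow: Reformulations and efficient algorithms," *IEEE Trans. Power Syst.*, vol. 33, 2018.

[14] J. J. Brust and M. Anitescu, "Convergence analysis of fixed point chance constrained optimal power flow problems," *IEEE Trans. Power Syst.*, vol. 37, 2022.

[15] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[16] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Proc. NeurIPS*, 2018.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

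[18] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
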